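# A short proof of the three-row theorem for cross and crooked cross cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Dey and Günlük showed that a cross or crooked cross cut for a polyhedral mixed-integer set can be derived, up to translation, from three aggregated rows. The theorem assumes that the cut is not valid for the split closure and that the linear relaxation meets some atom of the disjunction. The integer variables have the two vectors defining the disjunction as their coefficients in the first two rows, and do not appear in the third. We give a short proof that uses only Farkas' lemma and row reduction. The first assumption is weakened in the process: it is enough that the cut is not a split cut for any of the (at most three) splits that make up the disjunction.

## 1 Introduction

Many cutting planes for mixed-integer programs are generated by aggregating the constraints into a few rows and then applying a disjunction. It is natural to ask how many rows a given disjunction requires. For split cuts one row is enough, by the equivalence of split cuts and mixed-integer rounding (MIR) cuts due to Nemhauser and Wolsey [9].

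Li and Richard [7] studied cuts derived from several splits at once. Dash, Dey and Günlük [4] named the cuts derived from two splits *cross cuts*, and introduced an asymmetric variant, the *crooked cross cuts*. Their main result [4, Theorem 5.8] concerns a cut of either type that is not valid for the split closure and whose disjunction meets the linear relaxation. It states that a translation of such a cut can be derived from a three-row relaxation with prescribed coefficients on the integer variables. Dash, Günlük and Molinaro [5] later showed that two rows are not always enough.

The proof in [4], which is the only one we know of, treats the cut as a split cut on each side of the first split. It applies the equivalence with MIR cuts on both sides and then reconciles the two resulting translations. Empty atoms require a separate argument. Two further lemmas, both resting on results of Cook, Kannan and Schrijver [3], exclude linearly dependent splits and aggregated matrices of rank one.

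In this paper we replace these steps with two observations. First, each of the four atoms has a Farkas multiplier, and translating the cut by one of them leaves three. Second, if the three resulting rows do not have the required form, then the relaxation they define contains lines transversal to the disjunction. Moving a violating point along such a line shows that the cut is a split cut.

Several ingredients come from earlier work. Using one multiplier per atom is the basic device of Balas' disjunctive programming [1], and it is noted in [4] that a four-row relaxation is easy to obtain. Subtracting multipliers is the familiar step in the argument for split cuts; see [9] and [4, Lemma 5.1]. The final change of basis also appears in [4, Lemma 5.4]. Our second observation is related to the fact that recession directions of full-dimensional maximal lattice-free convex sets are lineality directions [2, 8], although we do not use that fact. Our contribution is to handle all four atoms together, empty or not, and to dispose of every degenerate case with one argument about rays.

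Section 2 fixes the notation. Section 3 contains the proof, followed by the two-row special cases treated in [4]. Section 4 closes with some remarks, including an extension to more than two splits.

## 2 Preliminaries

Let

$$P=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2} : Ax+Gy=b,\ y\ge 0\}$$

be a mixed-integer set with $m$ rows, and let $P^{LP}$ be its linear relaxation. Coefficient vectors and multipliers are row vectors. We abbreviate

$$e(x,y)=Ax+Gy-b,$$

and write an inequality $cx+dy\ge f$ as $h\ge0$, where $h(x,y)=cx+dy-f$. For $\mu\in\mathbb R^{1\times m}$, the inequality $h-\mu e\ge 0$ is a *translation* of $h\ge 0$. The functions $h$ and $h-\mu e$ agree on $P^{LP}$. (The definition in [4] also allows positive scaling, which we will not need.)

A real $r\times m$ matrix $L$ defines the *$r$-row relaxation*

$$P(L)=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2} : LAx+LGy=Lb,\ y\ge0\},$$

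whose linear relaxation $P^{LP}(L)$ contains $P^{LP}$. If $T$ is invertible, then $P^{LP}(TL)=P^{LP}(L)$.

### 2.1 Disjunctions

Fix $\pi_1,\pi_2\in\mathbb Z^{1\times n_1}$, $\gamma_1,\gamma_2\in\mathbb Z$ and an integer $t\ge0$. Put

$$\pi_3=\pi_2-t\pi_1,\qquad \gamma_3=\gamma_2-t\gamma_1,\qquad V=\operatorname{span}\{\pi_1,\pi_2\}.$$

The *parametric cross disjunction* $D$ of [4] has the four *atoms*

$$
\begin{aligned}
D_1&=\{(x,y):\pi_1x\le\gamma_1,\ \pi_3x\le\gamma_3\}, &
D_2&=\{(x,y):\pi_1x\le\gamma_1,\ \pi_3x\ge\gamma_3+1\},\\
D_3&=\{(x,y):\pi_1x\ge\gamma_1+1,\ \pi_2x\le\gamma_2\}, &
D_4&=\{(x,y):\pi_1x\ge\gamma_1+1,\ \pi_2x\ge\gamma_2+1\}.
\end{aligned}
$$

An inequality is a *cut for $P$ derived from $D$* if it is valid for each $P^{LP}\cap D_i$. Cuts for $P(L)$ are defined in the same way. The values $t=0$ and $t=1$ give cross cuts and crooked cross cuts, respectively.

For $j=1,2,3$, define the open strip

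$$S_j=\{x\in\mathbb R^{n_1}:\gamma_j<\pi_jx<\gamma_j+1\}.$$

It is immediate from the definition of the atoms that

$$(x,y)\notin D_1\cup D_2\cup D_3\cup D_4\quad\Longrightarrow\quad x\in S_1\cup S_2\cup S_3. \tag{1}$$

An inequality is a *split cut for $P$ derived from $S_j$* if every point $(x,y)\in P^{LP}$ that violates it has $x\in S_j$. We call a cut derived from $D$ *proper* if it is not a split cut for $P$ derived from $S_1$, $S_2$ or $S_3$. In [4], a cut is called *non-trivial* if it is not valid for the split closure, that is, for the set of points of $P^{LP}$ satisfying all split cuts. Every non-trivial cut is therefore proper.

### 2.2 Farkas' lemma

We use the following standard form; see [10, Chapter 7]. If the system $Ax+Gy=b$, $Bx\ge\beta$, $y\ge0$ is feasible and implies $cx+dy\ge f$, then there are $\mu$ and $v\ge0$ with

$$c=\mu A+vB,\qquad d\ge\mu G,\qquad \mu b+v\beta\ge f.$$

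If the system is infeasible, then such $\mu$ and $v$ exist for $(c,d,f)=(0,0,1)$.

## 3 Cross and crooked cross cuts from three rows

### 3.1 The three-row relaxation

We first find the three rows.

**Lemma 3.1.** *Let $h\ge0$ be a cut for $P$ derived from $D$, and assume that $P^{LP}$ meets at least one atom. Then there is a $3\times m$ matrix $L$ such that the rows of $LA$ lie in $V$ and a translation of $h\ge0$ is a cut for $P(L)$ derived from $D$.*

*Proof.* Write $D_i=\{(x,y):B_ix\ge\beta_i\}$, where the rows of $B_i$ lie in $V$. Let $\theta_i=1$ if $P^{LP}$ meets $D_i$, and let $\theta_i=0$ otherwise. In either case Farkas' lemma gives $\mu_i$ and $v_i\ge0$ with

$$\theta_ic=\mu_iA+v_iB_i,\qquad \theta_id\ge\mu_iG,\qquad \mu_ib+v_i\beta_i\ge\theta_if+1-\theta_i.$$

Consequently,

$$\theta_ic-\mu_iA\in V,\qquad\text{and}\qquad \theta_ih-\mu_ie\ge1-\theta_i\ \text{ on }D_i\cap\{y\ge0\}. \tag{2}$$

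Choose $k$ with $\theta_k=1$, and set

$$h'=h-\mu_ke,\qquad \nu_i=\mu_i-\theta_i\mu_k\quad(i=1,\dots,4).$$

Then $\nu_k=0$. Let $L$ have the other three vectors $\nu_i$ as its rows. By (2),

$$\nu_iA=\theta_i(c-\mu_kA)-(\theta_ic-\mu_iA)\in V.$$

On $P^{LP}(L)$ we have $\nu_ie=0$ for all four indices $i$. Hence on $P^{LP}(L)\cap D_i$,

$$\theta_ih'=\theta_ih'-\nu_ie=\theta_ih-\mu_ie\ge1-\theta_i.$$

If $\theta_i=1$, this says that $h'\ge0$ is valid for $P^{LP}(L)\cap D_i$. If $\theta_i=0$, it says that this set is empty. ∎

We next show that, for a proper cut, the aggregated rows span all of $V$.

**Lemma 3.2.** *Let $h\ge0$ be a proper cut for $P$ derived from $D$. Suppose that the rows of $LA$ lie in $V$ and that a translation $h'\ge0$ of the cut is a cut for $P(L)$ derived from $D$. Then the row space of $LA$ equals $V$.*

*Proof.* Suppose not. Then there is $w\in\mathbb R^{n_1}$ with $LAw=0$ and $(\pi_1w,\pi_2w)\ne(0,0)$. Replacing $w$ by $-w$ if necessary, we may assume that $h'$ is non-increasing in the direction $(w,0)$.

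Say that $S_j$ is *parallel* to $w$ if $\pi_jw=0$. Since $\pi_3=\pi_2-t\pi_1$, two of the numbers $\pi_1w,\pi_2w,\pi_3w$ can vanish only if they are the last two and $t=0$, in which case $S_2=S_3$. So at most one distinct strip is parallel to $w$.

Let $(x,y)\in P^{LP}$ violate $h\ge0$, and hence $h'\ge 0$. For every $s\ge0$, the point $(x+sw,y)$ belongs to $P^{LP}(L)$ and violates $h'\ge0$, so it lies in no atom. By (1), $x+sw$ lies in one of the three strips. For large $s$ it is outside every strip that is not parallel to $w$. It therefore lies in the parallel strip, and so does $x$.

Thus a single strip contains $x$ for every violating point $(x,y)\in P^{LP}$. This contradicts the assumption that the cut is proper. ∎

The two lemmas give the theorem of [4], with "proper" in place of "non-trivial".

**Theorem 3.3.** *Let $cx+dy\ge f$ be a proper cut (for example, a non-trivial one) for $P$ derived from the parametric cross disjunction $D$, and assume that $P^{LP}$ meets at least one atom of $D$. Then there exist $\lambda_1,\lambda_2,\lambda_3\in\mathbb R^{1\times m}$ with*

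$$\lambda_1A=\pi_1,\qquad\lambda_2A=\pi_2,\qquad\lambda_3A=0$$

*such that a translation of $cx+dy\ge f$ is a cut derived from $D$ for the three-row relaxation*

$$\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:\ \pi_1x+g_1y=b_1,\ \ \pi_2x+g_2y=b_2,\ \ g_3y=b_3,\ \ y\ge0\},$$

*where $g_i=\lambda_iG$ and $b_i=\lambda_ib$.*

*Proof.* Take $L$ from Lemma 3.1. By Lemma 3.2, $LA$ has the same row space as the $3\times n_1$ matrix with rows $\pi_1,\pi_2,0$. Matrices of the same size with the same row space have the same reduced row echelon form. So there is an invertible $3\times3$ matrix $T$ such that $TLA$ has rows $\pi_1,\pi_2,0$. Let $\lambda_1,\lambda_2,\lambda_3$ be the rows of $TL$, and recall that $P^{LP}(TL)=P^{LP}(L)$. ∎

The proof does not require $\pi_1$ and $\pi_2$ to be linearly independent, nor the data or the cut to be rational.

### 3.2 Two special cases

The material of this subsection is not needed for Theorem 3.3. It recovers Corollary 5.9 and Lemma 5.5 of [4], the two situations in which that paper shows that two rows suffice.

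**Corollary 3.4.** *If, in addition to the assumptions of Theorem 3.3, $A$ has full row rank, then the third row can be omitted.*

*Proof.* In this case $\lambda_3A=0$ forces $\lambda_3=0$. ∎

**Corollary 3.5.** *Assume that $P^{LP}$ misses $D_3\cup D_4$ (respectively, $D_1\cup D_2$). Then $\pi_1x\le\gamma_1$ (respectively, $\pi_1x\ge\gamma_1+1$) is a cut for $P$ derived from $D$. If it is proper, then it is also a cut derived from $D$ for a two-row relaxation $P(L)$ in which $LA$ has rows $\pi_1,\pi_2$.*

*Proof.* The inequality holds on two of the atoms by definition. Let the rows of $L$ be the infeasibility multipliers $\mu_i$ of the other two atoms. By (2) with $\theta_i=0$, the rows of $LA$ lie in $V$ and $P^{LP}(L)$ misses both of these atoms. So the inequality is a cut for $P(L)$, and hence for $P$. If it is proper, apply Lemma 3.2 and change basis as in Theorem 3.3. ∎

As observed in [4], this accounts for the case excluded from Theorem 3.3. If $P^{LP}$ misses all four atoms, then both inequalities of Corollary 3.5 are cuts, each is a split cut or comes from two rows, and together they are infeasible.

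## 4 Concluding remarks

The proof explains why three rows appear: the disjunction has four atoms, and translation removes one multiplier. By [5], three cannot be replaced by two in general.

The same count applies to the multi-branch split disjunctions of [7]. Take $q\ge1$ splits $(\pi_j,\gamma_j)$, $j=1,\dots,q$, now unrelated to each other, and form $2^q$ atoms by choosing one side of each split. Consider a cut for $P$ derived from this disjunction. Assume that $P^{LP}$ meets some atom, and that the cut cannot be derived when any one of the splits is dropped. (For $q=1$ this means that the cut is not valid for $P^{LP}$.) Then a translation of the cut can be derived, using the same disjunction, from a relaxation with $2^q-1$ rows whose coefficients on $x$ are $\pi_1,\dots,\pi_q,0,\dots,0$.

To see this, put $V=\operatorname{span}\{\pi_1,\dots,\pi_q\}$. The proof of Lemma 3.1 yields a matrix $L$ with $2^q-1\ge q$ rows such that the rows of $LA$ lie in $V$. If they did not span $V$, there would be a vector $w$ with $LAw=0$ and $\pi_kw\neq0$ for some $k$. The ray argument of Lemma 3.2 would then place every violating point of $P^{LP}$ in a strip parallel to $w$, so the $k$-th split could be dropped. Hence the rows span $V$, and a change of basis completes the argument. For $q=1$ this is the classical statement that split cuts come from one row.

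We have not determined whether $2^q-1$ rows are necessary for $q\ge3$. It would also be interesting to know whether the three rows of Lemma 3.1, which can be read off from the dual multipliers of a cut, are useful in separation procedures such as those of [6].
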